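# Honest Exploration in Collaborative Linear Bandits: A Short Equilibrium Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Krishnamurthy, Agarwal, Subramanian and Nickel proposed a monetary penalty for collaborative linear bandits. Their main theorem states that honest exploration and reporting form a Nash equilibrium. We show that the theorem is false as printed, and give short proofs of two corrected forms. The first keeps their mechanism and the Gaussian model of their proof, and covers every deviation that does not increase the determinant of the design. The second covers every deviation in their game, for the actual adaptive protocol. It keeps their penalty function, but changes the test statistic and assumes a Gaussian prior. Both proofs rest on one observation: the penalty is an affine function of a likelihood ratio with a heavy-tailed numerator.

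## 1. Introduction

When $M$ agents face the same linear bandit, pooling their data reduces each agent's regret by a factor of about $\sqrt M$ (Wang et al., 2020). It also tempts each agent to leave the exploration to the others.

Krishnamurthy et al. (2024), cited below as [K], address this with an agent protocol, LsHon, and a penalty protocol, MonPen. Their main result [K, Thm. 3] says that honesty is a Nash equilibrium in every communication round. The argument is that an honest agent pays zero in expectation, while a free-rider or misreporter pays $+\infty$. It uses the noncentral chi-squared density, two separate integrals, and a claim about the diagonal of a covariance matrix.

> **Research Question.** *What is the least that is needed to prove that honesty is an equilibrium?*

### 1.1. Our contributions

**Correction.** We do not prove [K, Thm. 3] verbatim, because it is false. Section 4 refutes it both in the idealised Gaussian model used in its proof and for the actual protocol. The second counterexample shows that no other penalty rule bounded below can deter free-riding either, as long as the unknown parameter is held fixed.

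**Mechanism.** We prove the following instead.

**Theorem 1** (Informal, see Thm. 3). *In the idealised model, MonPen makes honesty a best response among all deviations that do not increase the determinant of the design. If it tests a random direction instead of the coordinate axes, every free-rider pays $+\infty$ in expectation.*

**Theorem 2** (Informal, see Thm. 4). *With a modified statistic and a Gaussian prior, honesty is a strict Nash equilibrium of every round of the actual protocol. The expected penalty is $0$ for honesty and $+\infty$ for every other strategy in the game of [K].*

Theorem 5 adds the accompanying regret bound.

**Methods.** A three-line lemma replaces all the chi-squared calculations. It says that a Gaussian statistic costs $+\infty$ if its variance exceeds one, or if its variance is one and its mean is nonzero. What remains is to find a direction in which this happens.

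## 2. Setting & Preliminaries

**Communication setup.** There are $M\ge2$ agents, who communicate only with a principal. A *round* is the stretch of time-steps leading up to a communication event.

**Multi-agent linear bandit setting.** At time $t\le T$, agent $a$ pulls $x_{a,t}\in\mathcal X_t$ and observes $y_{a,t}=\langle\theta^*,x_{a,t}\rangle+\eta_{a,t}$. The noises are independent $\mathcal N(0,1)$ variables. The sets $\mathcal X_t$ are compact subsets of the unit ball of $\mathbb R^d$, fixed in advance and common to everyone. The regret is $R_a(T)=\sum_t\max_{x\in\mathcal X_t}\langle\theta^*,x-x_{a,t}\rangle$. The *design* of a sequence of arms is $\sum_t x_tx_t^\top$.

**Strategic agent.** As in [K, App. D.2], a strategy for a round is a pair $\varepsilon=(\varepsilon^\theta,\varepsilon^V)$, chosen before the round's rewards are seen. The agent pulls arms whose design is the prescribed one plus $\varepsilon^V$. He computes his estimate $\theta_a$ and reports $\theta_a^\varepsilon=\theta_a+\varepsilon^\theta$. He is *honest* if $\varepsilon=0$, and a *free-rider* if $\varepsilon^V\not\succeq0$.

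**Agent-principal contract.** The principal levies a penalty at the end of each round. In the game of [K, Thm. 3], each agent minimises his expected penalty for that round.

**Idealised model.** Let $V\succ0$ be an agent's prescribed total design, and let $V'=V+\varepsilon^V\succ0$. Let $\theta_{-a}$ be the estimate aggregated from the other agents, who are honest. The proof in [K] takes
$$\theta_a\sim\mathcal N(\theta^*,V'^{-1}),\qquad \theta_{-a}\sim\mathcal N\big(\theta^*,V^{-1}/(M-1)\big),\qquad\text{independently.}\tag{1}$$
This is exact for unregularised estimates in the first round. It ignores ridge bias, adaptivity, and the data that agents share in later rounds. Theorem 3 assumes (1), and Theorem 4 does not.

## 3. Algorithm and Protocol Sketch

**Agent protocol.** Under LsHon, every agent plays optimistically using the data pooled at the last communication event. At the end of the round he reports his updated ridge estimate.

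**Principal protocol.** Fix $c>0$, called $c_2$ in [K], and put $\alpha=1-1/M$. MonPen charges agent $a$ the amount $\frac1d\sum_i p(z_i)$, where
$$z=\sqrt\alpha\,V^{1/2}(\theta_a^\varepsilon-\theta_{-a}),\qquad p(s)=\frac{\sqrt{2\pi}\,|s|\,e^{s^2/2}}{(1+s^2)^{1+c}}-\frac1c .\tag{2}$$
Under (1),
$$z\sim\mathcal N\big(\sqrt\alpha\,V^{1/2}\varepsilon^\theta,\;S\big),\qquad S=I+\alpha(H-I),\qquad H=V^{1/2}V'^{-1}V^{1/2}.\tag{3}$$

Our variant, TwoPen (**Two**-test **Pen**alty protocol), applies the same function $p$ to two other statistics. One measures how far the agent's estimate moved during the round, and catches too much exploration. The other measures how badly his report predicts a peer's report, and catches too little. Appendix D gives the details.

## 4. Counterexamples

Both examples use Lemma 1 of Appendix A.

**Free-riding pays in the idealised model.** Let $d=2$ and $e_\pm=(1,\pm1)/\sqrt2$. Suppose four pulls of $e_+$ and one of $e_-$ are prescribed, and the agent makes three and two instead. He is a free-rider.

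The matrix $H$ has eigenvalues $4/3$ and $1/2$ along $e_+$ and $e_-$, so both its diagonal entries are $11/12$. Each $z_i$ therefore has variance $\sigma^2=1-\alpha/12<1$. This contradicts [K, Claim 7], whose proof wrongly infers $\det H>1$ from $V'\not\succeq V$.

The deviation is also profitable. Let $N\sim\mathcal N(0,1)$ and $F(\mu)=\mathbb E\,p(\mu+\sigma N)$. The average of $F$ over $\mu\sim\mathcal N(0,1-\sigma^2)$ is $\mathbb E\,p(N)=0$. By Fatou's lemma, $F(\mu)\to\infty$ as $|\mu|\to\infty$. Hence $F(\mu)<0$ for some $\mu$. Choose $\varepsilon^\theta$ so that both coordinates of $z$ have mean $\mu$. The agent then pays strictly less than the honest value $0$, whatever $\theta^*$ is.

If $c\le1$, as in the experiments of [K], no misreport is needed. The derivative of $\log(p+1/c)$ with respect to $x=s^2$ is
$$\frac{1+x}{2x}-\frac{1+c}{1+x}\ \ge\ \frac{(1-x)^2}{2x(1+x)}.$$
So $p$ is strictly increasing in $|s|$, and $F(0)<\mathbb E\,p(N)=0$.

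**No penalty rule works for the actual protocol at a fixed $\theta^*$.** Let $d=1$ and $\mathcal X_t=\{0,1\}$, and consider the first round. LsHon pulls arm $1$ throughout. The honest report $Y$ is then a nondegenerate Gaussian, independent of the other reports. A free-rider who pulls only arm $0$ has estimate $0$, and can report any number $r=\varepsilon^\theta$.

Take any penalty rule that is bounded below and has finite mean under honesty. Let $g(r)$ be the expected penalty for reporting $r$. Equilibrium requires $g(r)\ge\mathbb E\,g(Y)$ for all $r$, which forces $g(r)=\mathbb E\,g(Y)$ for almost every $r$. So either honesty is not an equilibrium, or almost all of these free-riders pay exactly what an honest agent pays.

MonPen falls under the first alternative. Ridge shrinkage gives the honest $z$ a variance below one, so $\mathbb E\,g(Y)$ is finite, whereas $g(r)\to\infty$ as $|r|\to\infty$. The profitable $r$ may depend on $\theta^*$, which is why Theorem 4 averages over $\theta^*$.

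## 5. Conclusion

The penalty function of [K] detects excess variance, and a likelihood-ratio identity shows this directly. The original statistic misses some deviations. Under a Gaussian prior, two scalar statistics detect every deviation in the game.

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

Augenblick, N. and Rabin, M. Belief movement, uncertainty reduction, and rational updating. *Quarterly Journal of Economics*, 136(2), 2021.

Barnea, I., Schlisselberg, O., and Mansour, Y. Collaborating in multi-armed bandits with strategic agents. arXiv:2605.13145, 2026.

Chen, Y., Zhu, X., and Kandasamy, K. Mechanism design for collaborative normal mean estimation. arXiv:2306.06351, 2023.

Cummings, R., Ioannidis, S., and Ligett, K. Truthful linear regression. arXiv:1506.03489, 2015.

Dorner, F. E., Konstantinov, N., Pashaliev, G., and Vechev, M. Incentivizing honesty among competitors in collaborative learning and optimization. arXiv:2305.16272, 2023.

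[K] Krishnamurthy, R., Agarwal, A., Subramanian, L., and Nickel, M. Collaborative learning under strategic behavior: Mechanisms for eliciting feedback in principal-agent bandit games. Workshop version, 2024, icml.cc/virtual/2024/39039. A later version is in *Reinforcement Learning Journal*, 7, 2026.

Miller, N., Resnick, P., and Zeckhauser, R. Eliciting informative feedback: The peer-prediction method. *Management Science*, 51(9), 2005.

Mirrlees, J. A. The theory of moral hazard and unobservable behaviour: Part I. *Review of Economic Studies*, 66(1), 1999.

Shafer, G. Testing by betting: A strategy for statistical and scientific communication. *Journal of the Royal Statistical Society A*, 184(2), 2021.

Wang, Y., Hu, J., Chen, X., and Wang, L. Distributed bandit learning: Near-optimal regret with efficient communication. *ICLR*, 2020.

## A. Preliminaries

**Lemma 1.** *Let $Z\sim\mathcal N(\mu,\sigma^2)$ with $\sigma\ge1$. Then $\mathbb E\,p(Z)=0$ if $(\mu,\sigma)=(0,1)$, and $\mathbb E\,p(Z)=+\infty$ otherwise. If instead $0<\sigma<1$, the expectation is finite.*

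*Proof.* The function $q(s)=c|s|(1+s^2)^{-1-c}$ is a probability density, and $1+cp=q/\varphi$ for the standard normal density $\varphi$. Therefore
$$1+c\,\mathbb E\,p(Z)=\frac1\sigma\int_{\mathbb R}q(s)\exp\Big(\frac{s^2}2-\frac{(s-\mu)^2}{2\sigma^2}\Big)ds .$$
In the first case the exponent is zero. In the second it grows at least linearly along a half-line, while $q$ decays only polynomially. In the third it is bounded above. ∎

Since $p\ge-1/c$, all expected penalties below are well defined. For the same reason, a sum or average of such terms has infinite mean as soon as one term does. An average over directions has infinite mean as soon as a set of directions of positive measure does.

## B. Technical Lemmas

The following published result is used only for the regret bound.

**Lemma 2** (Abbasi-Yadkori et al., 2011, Thm. 2). *Suppose $\|\theta^*\|_2\le L$, arms are chosen adaptively, and the noise is conditionally $1$-sub-Gaussian. Let $\bar V_n$ be $\lambda I$ plus the design of the first $n$ arms, and let $\bar\theta_n$ be the corresponding ridge estimate. With probability at least $1-\delta$, for all $n\ge 0$,*
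$$\|\bar\theta_n-\theta^*\|_{\bar V_n}\le\sqrt{\log\det(\bar V_n/\lambda)+2\log(1/\delta)}+\sqrt\lambda\,L .$$

## C. Related Work

**Strategic agents in bandits.** The game, LsHon, the function $p$, and the plan of separating zero from infinite expected penalty are all due to [K]. Our numbering and counterexamples refer to the anonymous manuscript of [K]. We have not examined the proofs in the 2026 journal version, and we know of no other proof of the theorem. Barnea et al. (2026) sustain collaboration in Bayesian bandits without payments, assuming that arms and rewards are verifiable.

**Peer comparison.** Scoring a report by how well it predicts a peer's report is the method of Miller et al. (2005). Cummings et al. (2015) apply it to linear regression. Dorner et al. (2023) and Chen et al. (2023) compare agents' reports in collaborative estimation. The latter use worst-case risk to exclude strategies tailored to the true parameter, which is the difficulty in our second counterexample.

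**Statistical ideas.** Severe penalties on Gaussian tail events go back to Mirrlees (1999). Reading a nonnegative payoff of mean one as a likelihood ratio is standard in testing by betting (Shafer, 2021). Our two tests rely on the identity between expected belief movement and expected uncertainty reduction, which Augenblick and Rabin (2021) use to test Bayesian updating. The regret proof follows Abbasi-Yadkori et al. (2011) and Wang et al. (2020).

## D. Complete Description of the Mechanism and Algorithm

### D.1. Agent Protocol

Fix $\lambda,c_1>0$, and set
$$\Gamma=d\log\big(1+MT/(d\lambda)\big),\qquad\beta=\sqrt{\Gamma+2\log T}+\sqrt{\lambda d}.$$
All agents are prescribed the same arms $x_t$. Write $A_t=\lambda I+M\sum_{s\le t}x_sx_s^\top$ for the pooled regularised design.

Suppose the last communication was at time $\tau$. Let $A=A_\tau$, and let $\hat\theta$ be the pooled ridge estimate at that time. Initially $\tau=0$ and $\hat\theta=0$. With a common tie-breaking rule, LsHon prescribes
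$$x_t\in\arg\max_{x\in\mathcal X_t}\ \langle x,\hat\theta\rangle+\beta\|x\|_{A^{-1}} .$$
The round ends at the first $t$ with $\det A_t\ge(1+c_1)\det A$. We read the trigger of [K] as referring to the pooled design, as their regret proof does. The choice of radius $\beta$ plays no part in the equilibrium proofs.

Let $W\ne0$ be the design of one agent's prescribed arms in this round, and let $W'=W+\varepsilon^V$ be the design he actually plays. His ridge estimate is
$$\theta_a=(A+W')^{-1}\Big(A\hat\theta+\sum_{t\text{ in round}}x_{a,t}\,y_{a,t}\Big).\tag{4}$$

### D.2. Principal Protocol

As in MonPen, the principal inverts (4), assuming honesty, and returns the pooled statistics to everyone. To compute the TwoPen penalty, he sets
$$G=I-A^{1/2}(A+W)^{-1}A^{1/2},\qquad u_a=A^{1/2}(\theta_a^\varepsilon-\hat\theta).$$
For each agent $a$ he fixes a peer $b\ne a$. After receiving the reports, he draws a uniformly random unit vector $v$ and charges
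$$P_a=\kappa\,p\!\left(\frac{\langle v,u_a\rangle}{\sqrt{v^\top Gv}}\right)+\kappa\,p\!\left(\frac{\langle v,\,u_b-Gu_a\rangle}{\sqrt{v^\top(G-G^3)v}}\right),\tag{5}$$
where $\kappa>0$ is arbitrary. Since $0\preceq G\prec I$ and $G\ne0$, both denominators are almost surely positive.

## E. Results and Discussion

Throughout, all agents other than $a$ are honest.

**Theorem 3** (Idealised model). *Assume (1), with any $\theta^*$.*

*(a) Under MonPen, honesty has expected penalty $0$. Every strategy with $\det V'\le\det V$ has expected penalty $0$ or $+\infty$, and the value $0$ requires both $\det V'=\det V$ and $\varepsilon^\theta=0$.*

*(b) Suppose the penalty is $p(\langle v,z\rangle)$ for an independent, uniformly random unit vector $v$. Then honesty has expected penalty $0$. Every free-rider, and every misreporter with $V'=V$, has expected penalty $+\infty$.*

Part (a) includes every agent with $V'\preceq V$. Part (b) omits only agents who over-explore, meaning $V'\succeq V$ and $V'\ne V$. This omission is unavoidable in model (1). Such an agent reproduces the honest law by drawing $\varepsilon^\theta\sim\mathcal N(0,V^{-1}-V'^{-1})$, so his misreports cannot all cost more than honesty.

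The next theorem omits no strategy.

**Theorem 4** (Actual protocol). *Let $\theta^*\sim\mathcal N(0,\lambda^{-1}I)$, and let the principal follow TwoPen. Consider any round preceded by honest play, and condition on the past. Then $\mathbb E\,P_a=0$ if $(\varepsilon^\theta,\varepsilon^V)=(0,0)$, and $\mathbb E\,P_a=+\infty$ otherwise. Hence honesty is a strict Nash equilibrium of the round's game.*

Expected regret is finite under this prior, so the conclusion is unchanged if the agent minimises regret plus penalty. The last theorem needs no prior.

**Theorem 5** (Regret). *Fix $\theta^*$ with $\|\theta^*\|_\infty\le1$, and let all agents follow LsHon. Then*
$$\mathbb E\,R_a(T)\le2\beta\sqrt{\frac{(1+c_1)\Gamma T}{M}}+2\sqrt d\Big(1+\frac{\Gamma}{\log(1+c_1)}\Big)=\tilde O\big(d\sqrt{T/M}+d^{3/2}\big).$$
*The expected total TwoPen penalty is at most $2\kappa Te^{(\Gamma+\lambda d)/2}/c$ in absolute value, so it can be made arbitrarily small by the choice of $\kappa$.*

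The bound in [K, Thm. 4] has no additive term. One is needed, since the regret of the first pull does not decrease with $M$. That bound also shows a factor $\sqrt{\log(MT)}$, but its proof multiplies two such factors and so gives $\log(MT)$, as ours does.

## F. Missing Proofs from Section E

### F.1. Proof of Theorem 3

By (3), honesty gives $z\sim\mathcal N(0,I)$, so both penalties have mean zero by Lemma 1.

(a) Since $\det H\ge1$, the AM–GM inequality gives $\operatorname{tr}H\ge d$. Thus $\operatorname{tr}S\ge d$, strictly if $\det V'<\det V$. If some $S_{ii}>1$, Lemma 1 gives $+\infty$. Otherwise every $S_{ii}=1$ and $\det V'=\det V$. Lemma 1 then gives $0$ if $\varepsilon^\theta=0$, and $+\infty$ if not.

(b) If $V'\not\succeq V$, then $H\not\preceq I$. So $\langle v,z\rangle$ has variance above one for a nonempty open set of $v$. If $V'=V$ and $\varepsilon^\theta\ne0$, it has variance one and nonzero mean for almost every $v$. In both cases Lemma 1 gives $+\infty$. ∎

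### F.2. Proof of Theorem 4

**The laws of the two statistics.** Arms depend on $\theta^*$ only through observed rewards. The posterior density given the past is therefore proportional to
$$\exp\Big(-\tfrac\lambda2\|\theta\|^2-\tfrac12\sum(y-\langle x,\theta\rangle)^2\Big),$$
where the sum runs over all past pulls. Hence $\xi=A^{1/2}(\theta^*-\hat\theta)$ is standard normal given the past.

Define $G'\succeq0$ from $W'$ in the same way as $G$ from $W$. Put $\Delta=G'-G$ and $m=A^{1/2}\varepsilon^\theta$, and note that $\Delta=0$ exactly when $\varepsilon^V=0$. By (4),
$$\theta_a-\hat\theta=(A+W')^{-1}\Big(W'(\theta^*-\hat\theta)+\sum_t x_{a,t}\eta_{a,t}\Big).$$
The noise sum has covariance $W'$, and $A^{1/2}(A+W')^{-1}W'A^{-1/2}=G'$. Applying this to $a$ and to the honest peer $b$ gives
$$u_a=m+G'\xi+e_a,\qquad u_b=G\xi+e_b .$$
Here $\xi$, $e_a\sim\mathcal N(0,G'-G'^2)$ and $e_b\sim\mathcal N(0,G-G^2)$ are independent. So $\operatorname{Cov}(u_a)=G'$, $\operatorname{Cov}(u_b)=G$ and $\operatorname{Cov}(u_b,u_a)=GG'$. Therefore
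$$u_a\sim\mathcal N(m,\;G+\Delta),\qquad u_b-Gu_a\sim\mathcal N(-Gm,\;G-G^3-G\Delta G).\tag{6}$$

**Applying Lemma 1.** If $\varepsilon=0$, both statistics in (5) are standard normal given $v$, so $\mathbb E\,P_a=0$. Otherwise there are three cases.

1. *$\Delta=0$ and $m\ne0$.* The first statistic has variance one and nonzero mean for almost every $v$.
2. *$\Delta\not\preceq0$.* The first statistic has variance above one for a nonempty open set of $v$.
3. *$\Delta\preceq0$ and $\Delta\ne0$.* Let $w$ be a unit eigenvector of $\Delta$ with eigenvalue $-s<0$. Then $-\Delta\succeq s\,ww^\top$, and $w^\top Gw\ge s$ because $G+\Delta\succeq0$. Hence $-w^\top G\Delta Gw\ge s(w^\top Gw)^2>0$. The second statistic has variance above one for all $v$ near $w$.

In each case Lemma 1 gives $\mathbb E\,P_a=+\infty$. ∎

### F.3. Proof of Theorem 5

**Regret.** The AM–GM inequality gives $\log\det(A_T/\lambda)\le\Gamma$. Apply Lemma 2 to the pooled observations, with $L=\sqrt d$ and $\delta=1/T$. Each step costs at most $2\sqrt d$, so the failure event contributes at most $2\sqrt d$ to the expected regret. At most $\Gamma/\log(1+c_1)$ steps end a round. These two contributions give the additive term.

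Now assume the event of Lemma 2. Let $t$ be a step that does not end a round, and let $\tau$ be the last communication time before it. By optimism, its regret is at most $2\beta\|x_t\|_{A_\tau^{-1}}$. The eigenvalues of $A_\tau^{-1/2}A_tA_\tau^{-1/2}$ are at least one, and their product is below $1+c_1$. So $A_t\preceq(1+c_1)A_\tau$, and
$$\frac{M\|x_t\|^2_{A_\tau^{-1}}}{1+c_1}\le M\|x_t\|_{A_t^{-1}}^2=1-\frac{\det A_{t-1}}{\det A_t}\le\log\frac{\det A_t}{\det A_{t-1}} .$$
The right-hand sides sum to at most $\Gamma$. The Cauchy–Schwarz inequality gives the main term.

**Penalty.** Let $n\le T$ be the number of completed rounds. Write the total penalty as $\kappa(Q-2n/c)$, where $Q\ge0$ is the sum of the $2n$ terms $p+1/c$. Under the prior, Theorem 4 gives $\mathbb E\,Q\le2T/c$.

By Bayes' rule, the law of the history given $\theta^*$ has a density with respect to its law under the prior. That density is the ratio of the posterior to the prior density at $\theta^*$, which is at most
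$$\det(A_T/\lambda)^{1/2}\,e^{\lambda\|\theta^*\|_2^2/2}\le e^{(\Gamma+\lambda d)/2}.$$
Given $\theta^*$, the means of $Q$ and of $2n/c$ therefore both lie between $0$ and $2Te^{(\Gamma+\lambda d)/2}/c$. ∎

## G. Limitations

Theorem 4 recovers the whole conclusion of [K, Thm. 3], but under changed hypotheses. The statistic is different, and a Gaussian prior replaces the fixed parameter with $\|\theta^*\|_\infty\le1$. Section 4 shows that a fixed parameter cannot be kept, but we do not treat other priors.

We also inherit three restrictions from [K]:

- A strategy is chosen at the start of a round, so deviations that react to the round's own rewards lie outside the game.
- Nothing is enforced after the last communication event.
- Deterrence relies on unbounded penalties and risk-neutral agents.
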